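# Achievability and Impossibility of Exact Ranking with Unknown Comparison Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ranking of $n$ parties from pairwise comparisons when the matrix of winning probabilities is strongly stochastically transitive (SST) and otherwise unknown. Suppose that consecutive rows are at Euclidean distance at least $\Delta$. Up to logarithmic factors, the minimax number of comparisons per pair needed to misrank $O(s)$ parties is
$$\min\big\{\,n^{1/2}\Delta^{-2},\;\; n^{1/5}\Delta^{-12/5},\;\; (n/s)^{1/3}\Delta^{-8/3}\,\big\}.$$
This determines the limits of both exact ranking ($s=0$) and almost exact ranking. It is one case of a formula that holds for every symmetric norm. A single polynomial-time algorithm attains that formula for all norms, all $\Delta$ and all $s$ at once, so these problems have no information-computation gap beyond logarithms. The lower bound for exact ranking already holds for models of the form $F(w_i-w_j)$.

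## 1 Introduction

In pairwise ranking, $n$ parties meet repeatedly, and their order must be inferred from who beats whom. Let $M_{i,j}$ be the probability that the party of rank $i$ beats the party of rank $j$. The SST assumption says that a better party does at least as well against every opponent. The difficulty of ranking then depends on the gaps between consecutive rows of $M$.

Shah and Wainwright (2018) measured these gaps in the $\ell_1$ norm and proved that counting wins is minimax optimal. He (2021) argued that the $\ell_2$ norm is the right indicator of when exact ranking is possible. That analysis concerns the MAP estimator, which must be given $M$ and searches over all permutations. The efficient method of the same paper still needs an $\ell_1$ gap, and almost exact ranking is left open there. We ask: *how many comparisons are needed when $M$ is unknown?* And *can an efficient algorithm succeed with that many?*

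We answer both questions up to logarithmic factors. The table gives the number of comparisons per pair when every gap has $\ell_2$ norm at least $\Delta$. Its last column is the scale of an evenly spaced Bradley–Terry model with bounded scores.

| Method and goal | Comparisons per pair | At $\Delta^2\asymp 1/n$ |
|---|---|---|
| MAP with $M$ known, exact | $\Delta^{-2}$ | $n$ |
| Counting wins, exact | $n\Delta^{-2}$ | $n^2$ |
| Chen et al. (2017), exact | $n^{1/2}\Delta^{-2}$ | $n^{3/2}$ |
| **This work, exact (optimal)** | $\min\{n^{1/2}\Delta^{-2},\,n^{1/5}\Delta^{-12/5}\}$ | $n^{7/5}$ |
| **This work, almost exact (optimal)** | $\min\{n^{1/2}\Delta^{-2},\,\Delta^{-8/3}\}$ | $n^{4/3}$ |

The underlying theorems do not refer to a norm. Suppose that two consecutive parties differ by $h$ against $k$ opponents. With $M$ known, ordering them costs about $1/(kh^2)$ comparisons per pair. Our first contribution is that, with $M$ unknown and $s$ errors allowed, this cost is multiplied in the worst case by
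$$\min\Big\{k,\ \frac nk,\ h^{-1/2},\ \Big(\frac{n}{skh^2}\Big)^{1/3}\Big\}.$$
Our second contribution is a polynomial-time algorithm that pays no more than this on any SST matrix, even when $k$ and $h$ vary from gap to gap.

**Organization:** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 proves the lower bound, states the upper bound and derives the thresholds. Section 5 gives the algorithm and its analysis. Two lemmas are proved in the appendix.

## 2 Related Work

Optimal rates for full ranking are known in parametric families, including noisy sorting (Braverman and Mossel, 2008; Mao et al., 2018) and the Bradley–Terry model (Chen et al., 2022). For SST matrices, Shah et al. (2017) studied estimation in Frobenius norm and related it to ranking error under $\ell_2$ separation of the rows. Chen et al. (2017) combined a counting test with a single-opponent test to order two parties from $\tilde O(\sqrt n/\Delta^2)$ comparisons per pair. They proved that the factor $\sqrt n$ is unavoidable for top-$K$ selection. Their two tests account for the terms $k$ and $n/k$ above.

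The closest work is Pilliat et al. (2023), which builds on Mao et al. (2020) and Liu and Moitra (2020). It ranks the rows of a bivariate isotonic $n\times d$ matrix whose *column order is given*. At sampling effort $\lambda$, its optimal squared loss contains the terms $nd^{1/6}\lambda^{-5/6}$ and $n^{3/4}d^{1/4}\lambda^{-3/4}$, and our Euclidean exponents correspond to these. Two ideas that we use come from this line of work: comparing rows only near their change points, and pooling neighbouring rows to find those points. Staircase priors for lower bounds are also standard there.

In a tournament, the column order is the unknown ranking itself. The best polynomial-time squared loss in the literature for this case is $n^{7/6}\lambda^{-5/6}$ (Pilliat et al., 2024), and a computational gap has been conjectured (see Carpentier and Verzelen, 2025). Under $\ell_2$ separation, that loss yields almost exact ranking at $\lambda\approx n^{1/5}\Delta^{-12/5}$. We obtain exact ranking at this sample size, and almost exact ranking with no polynomial dependence on $n$. Graf et al. (2024) handle two unknown orders optimally for a different loss, level set estimation. They also localize the useful opponents by envelopes.

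## 3 Problem Formulations

Let $\pi^*(a)$ be the rank of party $a\in[n]$. A matrix $M\in[0,1]^{n\times n}$, indexed by ranks, is *SST* if $M_{i,j}+M_{j,i}=1$ and its rows satisfy $M_1\ge M_2\ge\dots\ge M_n$ entrywise. Each row is then nondecreasing. We call $M$ *linear* if $M_{i,j}=F(w_i-w_j)$ for a strictly increasing $F$ and some $w_1>\dots>w_n$. This is the subclass considered by He (2021).

### 3.1 Model Specification

In each of $m$ rounds, each pair $\{a,b\}$ meets with probability $p$. If they meet, $a$ wins with probability $M_{\pi^*(a),\pi^*(b)}$. All pairs and rounds are independent. The outcome $X_{a,b}=-X_{b,a}$ is $1$ for a win, $-1$ for a loss and $0$ if there is no match. We write $N=mp$. An estimator $\hat\pi$ is a permutation computed from the outcomes, $m$ and $p$.

### 3.2 Preliminaries

The *disagreement* $R(\hat\pi,\pi^*)$ is the fraction of parties with $\hat\pi(a)\ne\pi^*(a)$. Ranking is *exact* if $R=0$ with probability $1-o(1)$, and *almost exact* if $R\to0$ in probability.

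We put $L=\lceil\log_2(2n)\rceil$. For a vector $v$ and a set $Q$, we write $v(Q)=\sum_{c\in Q}v_c$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Definition 1.** The $i$-th *gap* is the nonnegative vector $g_i=M_i-M_{i+1}$. For $k\in[n]$ and $h\in(0,1]$, a gap has *type* $(k,h)$ if at least $k$ of its entries are at least $h$.

A gap has many types. Telescoping gives
$$\sum_i\|g_i\|_1\le n. \tag{1}$$

**Definition 2.** For an integer $s\ge0$, the *cost* of a type is
$$\Psi_s(k,h)=\frac1{kh^2}\min\Big\{k,\ \frac nk,\ h^{-1/2},\ \Big(\frac n{skh^2}\Big)^{1/3}\Big\},$$
where the last term is omitted if $s=0$.

The cost is nonincreasing in $s$, $k$ and $h$. Moreover,
$$\Psi_1=\Psi_0,\qquad \Psi_s(k,h/a)\le a^{8/3}\,\Psi_s(k,h)\quad(a\ge1). \tag{2}$$
The identity holds because at $s=1$ the last term is at least $h^{-2/3}\ge h^{-1/2}$.

For comparison, suppose that $M$ is known and every $\|g_i\|_2\ge\Delta$. A permutation moving $j$ parties changes $M$ by at least $j\Delta^2$ in squared Frobenius norm (Shah et al., 2017, Proposition 2). A Chernoff bound and a union bound then show that MAP is exact once $N$ exceeds a constant times $\Delta^{-2}\log n$. We do not use this fact below.

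## 4 Fundamental Limits of Ranking

### 4.1 Information Theoretic Lower Bound

**Theorem 1 (Impossibility).** *Let $c_0=2^{-28}$. Let $k,s\ge1$ be integers and let $h>0$, with*
$$\max\{h,\ k/n,\ s/n,\ skh/n\}\le c_0,\qquad N\le c_0\Psi_s(k,h).$$
*There is a prior on SST matrices with entries in $[1/5,4/5]$ such that:*

1. *Every matrix in its support has $s$ gaps of type $(k,h)$, and all its other gaps have type $(1,1/8)$.*
2. *If $\pi^*$ is uniform and independent of $M$, every estimator satisfies $\mathbf P(\hat\pi\ne\pi^*)\ge1/3$ and $\mathbb E[nR(\hat\pi,\pi^*)]\ge s/3$.*

*For $s=1$ the matrices can be taken linear.*

The construction hides each difficult gap in many small cells of the matrix. We first bound the information in one cell. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 2.** *Consider the matches between two disjoint sets of parties, forming an array with at most $K$ entries. Let the winning probabilities be $\mu+h\mathbf 1_S$, where $\mu\in[1/4,3/4]$ and $S$ is a random set of entries that is empty with probability at least $1/2$. Suppose that row $b$ of $S$ is always contained in row $a$, and let $D$ be their set difference. Let $P$ be the law of the outcomes, and $\tilde P$ the law after exchanging rows $a$ and $b$. Then, for an independent copy $D'$ of $D$,*
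$$H^2(P,\tilde P)\le 6Nh^2\,e^{6Nh^2K}\;\mathbb E|D\cap D'|.$$

*Proof.* Let $\Lambda$ and $\tilde\Lambda$ be the likelihood ratios of $P$ and $\tilde P$ against the law $P_0$ with $S=\emptyset$. Both are at least $1/2$, so $H^2\le\frac12\mathbb E_0(\Lambda-\tilde\Lambda)^2$.

Put $\gamma=(1+ph^2/(\mu(1-\mu)))^m$, so that $\log\gamma\le6Nh^2$. The likelihood ratios of two fixed sets $S,S'$ have inner product $\gamma^{|S\cap S'|}$ in $L^2(P_0)$. Now let $S'$ be an independent copy of $S$, and let $\tilde S'$ be $S'$ with the two rows exchanged. Then
$$\tfrac12\mathbb E_0(\Lambda-\tilde\Lambda)^2=\mathbb E\big[\gamma^{|S\cap S'|}-\gamma^{|S\cap\tilde S'|}\big].$$
Expanding over rows $a$ and $b$ gives $|S\cap S'|-|S\cap\tilde S'|=|D\cap D'|$. By the mean value theorem, the right side is at most $\gamma^K\log\gamma\cdot\mathbb E|D\cap D'|$. ∎

*Proof of Theorem 1.* **Parameters.** Let $c_1=2^{-16}$ and
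$$\rho=\min\Big\{k,\ \frac{c_1n}k,\ \Big(\frac{c_1}h\Big)^{1/2},\ \Big(\frac{c_1^2n}{skh^2}\Big)^{1/3}\Big\}.$$
The hypotheses give $\rho\ge1$ and $Nkh^2\le2^{-12}\rho$. Define the positive integers
$$\omega=\Big\lfloor\min\Big\{\frac k\rho,\frac n{16s}\Big\}\Big\rfloor,\qquad r=\Big\lfloor\min\Big\{\rho,\sqrt{\frac k{\rho\omega}}\Big\}\Big\rfloor,\qquad d=\Big\lceil\frac{64\rho k}{r\omega}\Big\rceil .$$
They satisfy
$$r^2\omega\le \frac k\rho,\qquad d\ge\frac{64k}\omega,\qquad 64\rho k\le dr\omega\le65\rho k\le\frac n{16},\qquad dh\le\frac18. \tag{3}$$
Only the last inequality needs comment. From $k/\omega\le32\max\{\rho,sk/n\}$ we get $k/\omega\le32c_1/h$ and $\rho^3k/\omega\le32c_1^2/h^2$. Hence
$$d\le130\max\{k/\omega,\ (\rho^3k/\omega)^{1/2}\}\le4160\,c_1/h\le 1/(8h).$$

**Construction.** Split the ranks into consecutive groups $G_0,G_1,G_2$, with $|G_0|=2s$ and $|G_1|=\lceil(n-2s)/2\rceil$. Split $G_0$ into $s$ consecutive pairs. The entries above the diagonal are as follows.

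- Inside $G_0$, they are $1/2$ within a pair and $5/8$ between pairs.
- Inside $G_1$ and inside $G_2$, they are $1/2$.
- The $i$-th party of $G_1$ beats the $j$-th party of $G_2$ with probability $\frac12+\frac18\mathbf 1\{j\ge i\}$.
- On $G_0\times G_2$, they are $3/4$.

It remains to define the entries on $G_0\times G_1$. Number the pairs $ur+v$, starting from $0$, with $0\le v<r$. We call $u$ the *band* of the pair. Cut $G_1$ into consecutive *strips* of $\omega$ columns, numbered $2rx+y$ from $0$, with $0\le y<2r$. We call $x$ the *block* of the strip. On band $u$ and block $x$, the base value is
$$\tfrac58+h\min\{(x-u)_+,\,d\}.$$

The rectangles $(u,x)$ with $u\le x<u+d$ are the *cells*. They occupy at most $2s\omega+2dr\omega\le n/4$ columns, so they fit in $G_1$.

Each cell is independently *active* with probability $\epsilon=32k/(\omega d)\le1/2$. An active cell draws $\theta$ uniformly from $\{0,\dots,r-1\}$. For each $v$, it adds $h$ to the upper row of pair $ur+v$ on the strips $y\ge\theta+v$, and to the lower row on the strips $y\ge\theta+v+1$.

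Each cell is monotone and lies between its base value and that value plus $h$. The next block to its right has base value larger by $h$, and so does the band above it. By (3), all entries on $G_0\times G_1$ lie in $[5/8,3/4]$. Thus $M$ is SST.

We condition each band on having at least $k/\omega$ active cells. The mean number is $32k/\omega\ge32$, so by Chebyshev's inequality this removes probability less than $0.04$. The two rows of a pair differ by $h$ on one strip in each active cell of their band. Their gap therefore has type $(k,h)$.

Every other gap has an entry of at least $1/8$. For a gap just below a pair, use the match between its two parties. For the remaining gaps, use the matches between $G_1$ and $G_2$. This proves part 1.

**Testing.** Fix a pair, and reveal the ranks of all other parties. Its two orders are equally likely. The corresponding laws differ only in the $d$ cells of its band, whose outcomes are independent of all other outcomes.

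Without the conditioning, these cells are independent. Lemma 2 applies to each, with $K=4r^2\omega\le4k/\rho$ and $\mathbb E|D\cap D'|=\epsilon^2\omega/r$. Also $e^{6Nh^2K}\le2$. By subadditivity of $H^2$ and (3),
$$H^2\le\frac{12Nh^2d\epsilon^2\omega}r=\frac{12\cdot1024\,Nh^2k^2}{dr\omega}\le\frac{192Nkh^2}\rho\le\frac1{16}.$$
With the conditioning restored, the total variation distance is at most $\frac14+2(0.04)<\frac13$. So every estimator reverses this pair with probability greater than $1/3$, and then misranks one of its members. Summing over the pairs proves part 2.

**Linear form.** Let $s=1$. Let $z_i$ be the strip number of the $i$-th party of $G_1$, and put $t_i=z_i+i/(4n)$. Assign the qualities $5n+\frac12$ and $5n$ to $G_0$, $-t_i$ to $G_1$, and $-t_j-2n$ to $G_2$.

A positive difference of qualities below $2n$ then has probability $1/2$. One in $[2n,3n)$ has probability $5/8$, and one above $7n$ has probability $3/4$. The remaining differences come from $G_0\times G_1$ and lie in $(5n,7n)$. They are ordered first by strip, and within a strip the lower row comes first. The probabilities respect this order, because the upper row on a strip never exceeds the lower row on the next strip.

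Hence $M_{i,j}=F_0(w_i-w_j)$ for a nondecreasing $F_0$. Replace $F_0$ by $F_0+\eta\arctan$. This only enlarges the gaps, and for small $\eta>0$ it preserves part 2. ∎

### 4.2 Information Theoretic Upper Bound

The matching upper bound is attained by the algorithm of Section 5, where it is proved.

**Theorem 3 (Achievability).** *There are a universal constant $C$ and a polynomial-time estimator $\hat\pi$ with the following property. Let $N\ge CL^3$, let $M$ be any SST matrix, and let $s\ge0$ be an integer. Suppose that every gap, with at most $s$ exceptions, has some type $(k,h)$ with*
$$N\ge CL^6\,\Psi_s(k,h).$$
*Then, for every $\pi^*$, the estimator misranks at most $160s$ parties with probability at least $1-n^{-2}$.*

The estimator does not depend on $s$, and the type may differ from gap to gap. Nothing is assumed about the exceptional gaps.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors. Let $\mathbf 1_k$ have $k$ ones and zeros elsewhere, and normalize so that $\|\mathbf 1_1\|=1$. For $0<\Delta\le c_0$ and $0\le s\le n$, define
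$$\mathcal C=\{M\text{ SST}:\ \min_i\|g_i\|\ge\Delta\},\qquad h_k=\frac{\Delta}{\|\mathbf 1_k\|},\qquad N_s^*=\max_{k\in[n]:\ skh_k\le n}\Psi_s(k,h_k).$$

**Theorem 4 (Threshold for every symmetric norm).** *Let $n\ge2/c_0$. There is a universal $c_2>0$ such that:*

1. *If $N\ge CL^9N_s^*$, then for every $M\in\mathcal C$ the estimator of Theorem 3 misranks at most $160sL$ parties with probability at least $1-n^{-2}$.*
2. *If $N\le c_2N_s^*$, then under some prior on $\mathcal C$ every estimator misranks at least $c_2s$ parties in expectation, and fails to be exact with probability at least $1/3$. For $s=0$ the prior is supported on linear matrices.*

*Proof.* Let $v$ be the decreasing rearrangement of a gap. Splitting the coordinates into dyadic ranges gives $\|v\|\le\sum_{k=1,2,4,\dots}v_k\|\mathbf 1_k\|$, a sum of at most $L$ terms. So the gap has type $(k,h_k/L)$ for some $k$.

If $skh_k>n$, the gap has $\ell_1$ norm above $n/(sL)$. By (1), at most $sL$ gaps are of this kind. For the others, (2) gives $\Psi_{sL}(k,h_k/L)\le L^{8/3}N_s^*$. Also $N_s^*\ge\Psi_s(1,\Delta)\ge1$. Theorem 3, with $sL$ in place of $s$, proves part 1.

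For part 2, let $k$ attain the maximum. Put $k'=\lceil c_0k/2\rceil$ and $s'=\max\{1,\lfloor c_0s\rfloor\}$. The vector $\mathbf 1_k/k$ is an average of permutations of $\mathbf 1_{k'}/k'$. Hence $k'h_{k'}\le kh_k$, and so $h_{k'}\le2h_k/c_0$. It follows that $(k',h_{k'},s')$ meets the size conditions of Theorem 1, and (2) gives $\Psi_{s'}(k',h_{k'})\gtrsim N_s^*$. Gaps of type $(k',h_{k'})$ or $(1,1/8)$ have norm at least $\Delta$, so the prior of Theorem 1 is supported on $\mathcal C$. ∎

**Corollary 4.1.** *For the Euclidean norm,*
$$N_s^*\asymp\min\big\{n^{1/2}\Delta^{-2},\ \ n^{1/5}\Delta^{-12/5},\ \ (n/s)^{1/3}\Delta^{-8/3}\big\}.$$
*If $N$ is at least $CL^9$ times the right side, the bound $160sL$ improves to $160s$.*

*Proof.* Write the right side as $\rho\Delta^{-2}$, and note that $\rho\ge1$. Here $h_k=\Delta/\sqrt k$, so
$$\Delta^2\Psi_s(k,h_k)=\min\big\{k,\ n/k,\ k^{1/4}\Delta^{-1/2},\ (n/(s\Delta^2))^{1/3}\big\}.$$
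The geometric mean of the first two terms is $n^{1/2}$. The geometric mean of the second and third, with weights $\frac15$ and $\frac45$, is $n^{1/5}\Delta^{-2/5}$. So the minimum is at most $\rho$ for *every* $k$, and Theorem 3 applies with $s$ itself and no exceptional gaps.

Conversely, take $k=\lfloor\max\{\rho,\rho^4\Delta^2\}\rfloor$. Then $k\rho\le n$ and $s\sqrt k\Delta\le n$, and all four terms are at least $\rho/2$. ∎

**Discussion:** The statements here hold up to logarithmic factors. Taking $s=0$ gives the threshold for exact ranking, which is the same for linear and for general SST matrices. Taking $s=n$ in the lower bound and $s=\lceil n/L\rceil$ in the upper bound gives the threshold for almost exact ranking.

If $\Delta\le n^{-3/4}$, the two thresholds coincide. The error then falls directly from a constant fraction of the parties to zero. If $\Delta$ is larger, the optimal number of errors decays as $n/(N^3\Delta^8)$ between the two thresholds. At the exact threshold it drops from about $n^{2/5}\Delta^{-4/5}$ to zero.

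For the $\ell_1$ norm, $N_0^*\asymp n\Delta^{-2}$, the rate of Shah and Wainwright (2018). For $\ell_q$ with $q\ge5/2$, the third term of $\Psi_0$ gives $N_0^*\le\Delta^{-5/2}$, which is free of $n$.

## 5 Efficient Algorithm

Under SST, a significantly better record against *any* fixed set of opponents certifies that one party is above another. The task is to find small sets that contain the opponents who matter. Finding them requires a good ranking, so the algorithm alternates between choosing sets and ranking.

Let $T=80L^2$. Split the rounds into $2T$ batches of $m_0=\lfloor m/(2T)\rfloor$ rounds each. A batch gives the unbiased estimate $\frac12+\frac1{2m_0p}\sum X_{a,b}$ of each winning probability, with $\frac12$ on the diagonal. Call these estimates $Y^1,Z^1,\dots,Y^T,Z^T$. Put
$$\tau=20\sqrt{L/(m_0p)},\qquad \mathcal H=\{4\tau2^{-j}:0\le j\le L+2\}.$$
When $N\ge CL^3$ with $C$ large, we have $\tau\le1/4$ and $\tau^2\lesssim L^3/N$.

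A *list* is an ordering of the parties. A *run* is a set of parties in consecutive positions of a list. We write $\bar Y(A,J)$ for the average of $Y$ over $A\times J$.

**Algorithm.** Start with all pairs undecided and an arbitrary list $\sigma_{-1}=\sigma_0$. For $t=1,\dots,T$, do the following.

1. **Select.** Take any runs $A,B$ of equal length in $\sigma_{t-2}$, any $\ell\in[n]$ and any $h\in\mathcal H$. Let $J$ range over the runs of length $\ell$ in $\sigma_{t-1}$. For each position $x$, set
$$U^+(x)=\min\big(\{1\}\cup\{\bar Y^t(A,J):\text{all positions of }J\text{ exceed }x+4\ell\}\big),$$
$$U^-(x)=\max\big(\{0\}\cup\{\bar Y^t(B,J):\text{all positions of }J\text{ are below }x-4\ell\}\big).$$
Let $Q_t(A,B,\ell,h)$ be the set of parties whose position $x$ in $\sigma_{t-1}$ has $U^+(x)-U^-(x)\ge h/2$. The family $\mathcal Q_t$ consists of all these sets and all runs of $\sigma_{t-1}$.
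2. **Test.** Decide that $a$ is above $b$ if $\sum_{c\in Q}(Z^t_{a,c}-Z^t_{b,c})>2\tau\sqrt{|Q|}$ for some $Q\in\mathcal Q_t$.
3. **Sort.** Let $\sigma_t$ be a list consistent with all decisions so far, or any list if there is none.

The output ranks each party by its position in $\sigma_T$.

For $\ell>n$, the formula in step 1 gives $[n]$, which is already in $\mathcal Q_t$. We may therefore use any $\ell\ge1$ in the analysis. Each family has $O(n^4L)$ sets, so the running time is $O(mn^2+n^6L^3)$.

From now on we identify each party with its true rank. For fixed sets $A,J$ and any one batch $Y$, Bernstein's inequality gives
$$\Big|\sum_{A\times J}(Y-M)\Big|\le\tau\sqrt{|A||J|} \tag{4}$$
with probability at least $1-2e^{-20L}$. Overlap between $A$ and $J$ only cancels terms. The sets used with each batch depend only on earlier batches. By a union bound, (4) holds with probability at least $1-n^{-2}$ for all rectangles used in step 1 and all rectangles $\{a\}\times Q$ used in step 2.

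The rest of the proof is deterministic on this event. In particular, every decision is correct.

**Definition 3.** A *window* at time $t$ is an interval of ranks $[a,b]$, with $a<b$, whose endpoints are an undecided pair after stage $t$. Let $\beta_t$ be the number of ranks covered by windows. Let $u_t(i)$ be the largest cardinality of a window containing $i$, or $1$ if there is none.

Both quantities are nonincreasing in $t$. An uncovered party is decided against all others, so the output misranks at most $\beta_T$ parties.

**Lemma 5.**

1. *If $a\le b$ lie in one window at time $t$, then $(M_a-M_b)(Q)\le4\tau\sqrt{|Q|}$ for all $Q\in\mathcal Q_t$.*
2. *If $u_t(i)\le r$, then in $\sigma_t$ the positions $x\le i-r$ hold ranks smaller than $i$, and the positions $x\ge i+r$ hold ranks larger than $i$.*

*Proof.* For the endpoints of the window, part 1 follows from (4) and the failure of the test. Monotonicity extends it to $a$ and $b$.

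For part 2, suppose that $b>i$ precedes $a\le i$ in $\sigma_t$. Then $[a,b]$ is a window containing $i$, so $b<i+r$. Hence every $a\le i$ has position below $i+r$. The other half is symmetric. ∎

The next lemma shows that the selected sets are small. It also shows that they miss a useful opponent only when that opponent's own rank is uncertain.

Fix a stage $t$. Let $c^-$ and $c^+$ be the smallest and largest ranks among $c$ and the parties undecided against $c$ after stage $t-1$. Put $D^c=M_{c^-}-M_{c^+}\ge0$. By skew-symmetry, $D^c_a=M_{a,c^+}-M_{a,c^-}$.

**Lemma 6.** *Let $|A|=|B|=r$ with $r\ell\ge256\tau^2/h^2$, and let $Q=Q_t(A,B,\ell,h)$. Let $e$ be the average of the rows of $M$ in $A$ minus the average of those in $B$.*

1. *We have $|Q|\le170\ell/h+\#\{J:\ e(J)\ge\ell h/4\}$, where $J$ ranges over the runs of length $\ell$ in $\sigma_{t-1}$.*
2. *If $e_c\ge h$ and $c\notin Q$, then $e_c\le\frac3r\big(D^c(A)+D^c(B)\big)$.*

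*Proof.* By (4), every average in step 1 has error at most $h/16$. For $x>9\ell+1$, let $J$ occupy the positions $x-5\ell,\dots,x-4\ell-1$, and let $x'=x-9\ell-1$. This run is admissible for both $U^-(x)$ and $U^+(x')$. Therefore
$$U^+(x)-U^-(x)\le U^+(x)-U^+(x')+e(J)/\ell+h/8.$$
So a selected $x$ has $e(J)\ge\ell h/4$ or $U^+(x)-U^+(x')\ge h/8$. The function $U^+$ is nondecreasing with values in $[-1,1]$, so the second case occurs at most $160\ell/h$ times. Adding the first $9\ell+1$ positions proves part 1.

For part 2, let $x$ be the position of $c$. Parties listed after $c$ have rank at least $c^-$, and those listed before it have rank at most $c^+$. Since rows are nondecreasing,
$$\frac h2>U^+(x)-U^-(x)\ge\frac1r\sum_{a\in A}M_{a,c^-}-\frac1r\sum_{b\in B}M_{b,c^+}-\frac h8\ge e_c-\frac{D^c(A)+D^c(B)}r-\frac h8 .$$
Finally, $e_c-5h/8\ge e_c/3$. ∎

Windows can overlap and have very different sizes. We therefore look for a time at which many of them have almost stopped shrinking and are not disturbed by much larger neighbours.

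**Lemma 7.** *If $\beta_T>0$, there are a time $t\ge2$ and a family $\mathcal I$ of disjoint intervals of ranks such that, with $\beta=\beta_t$:*

1. *$\beta_{t-1}\le2\beta$ and $\sum_{I\in\mathcal I}|I|\ge\beta/20$.*
2. *Each $I\in\mathcal I$ has $|I|\ge2$ and lies in a window at time $t$.*
3. *$u_{t-2}(i)\le8|I|$ for all $i\in I\in\mathcal I$.*

For $I=[a,b]\in\mathcal I$, put $\nu_I=\lceil|I|/4\rceil$. Call gap $i$ *central* if $a+\nu_I-1\le i\le b-\nu_I$ for some such $I$. Each $I$ has $|I|+1-2\nu_I\ge|I|/4$ central gaps, so there are at least $\beta/80$ in all. Define
$$V_i(h)=\sum_c g_{i,c}\mathbf 1\{g_{i,c}\ge h\},\qquad \phi(h)=\min\big\{\tau^2h^{-3/2},\ \tau^{3/2}(n/\beta)^{1/4}h^{-1}\big\}.$$
The following is the main estimate.

**Lemma 8.** *For every $h\in\mathcal H$, we have $\sum_{i\text{ central}}V_i(h)\lesssim L\beta\,\phi(h)$.*

Lemmas 7 and 8 are proved in the appendix.

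*Proof of Theorem 3.* Suppose that $\beta_T>160s$, and apply Lemma 7. Then $\beta>160s$, so at least $\beta/160$ central gaps have a type $(k,h)$ with
$$\tau^{-2}\ge C'L^3\,\Psi_s(k,h).$$
Here $C'$ is a fixed multiple of $C$.

Singletons and $[n]$ are runs, so Lemma 5 gives $h\le4\tau$ and $kh\le4\tau\sqrt n$. For $C'>16$, the minimum in $\Psi_s$ is therefore attained at its third or fourth term. These cases give, respectively,
$$kh\ge C'L^3\tau^2h^{-3/2}\qquad\text{or}\qquad kh\ge(C'L^3)^{3/4}\tau^{3/2}(n/s)^{1/4}h^{-1}.$$
In both cases $kh\ge C'^{3/4}L^2\phi(h)$.

Since $\phi(h)\ge\tau^2/h$, we also have $h\ge\tau/\sqrt n$. So some $h'\in\mathcal H$ lies in $(h/2,h]$, and
$$V_i(h')\ge kh\ge C'^{3/4}L^2\phi(h')/3.$$
Summing over these gaps gives
$$\sum_{h'\in\mathcal H}\ \sum_{i\text{ central}}\frac{V_i(h')}{\phi(h')}\ \ge\ \frac{C'^{3/4}L^2\beta}{480}.$$
By Lemma 8, the left side is at most a universal constant times $L^2\beta$. This is a contradiction when $C$ is large. Hence $\beta_T\le160s$. ∎

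**Discussion:** Lemma 8 is the step that replaces a known column order. If opponent $c$ separates ranks $i$ and $i+1$, then the row of $c$ jumps at $i$. That jump was used to select a set one stage earlier. If $c$ is now missed for many such gaps, the parties still undecided against $c$ must differ from it strongly on that earlier set. The earlier test rules this out.

The correctness of the decisions needs no separation at all. So the algorithm also certifies the rank of every party that it has decided against all others.

## 6 Future Work

Our bounds differ by powers of $\log n$, and we have not tried to optimize these or the running time. Sharp constants remain open.

The lower bound for $s>1$ uses general SST matrices. Almost exact ranking may be easier in the linear class, although exact ranking is not.

Below the almost exact threshold, a finer loss such as the Kendall distance is more informative. Our results do not exclude a computational gap there, and they do not settle the conjectured gap for Frobenius estimation.

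## 7 Conclusion

We determined, up to logarithms, how many comparisons exact and almost exact ranking require when the SST matrix is unknown. Not knowing the matrix costs a polynomial factor. Requiring polynomial time costs at most a further polylogarithmic factor. One algorithm achieves this for every symmetric norm used to measure the gaps.

## References

- M. Braverman and E. Mossel (2008). Noisy sorting without resampling. *SODA*.
- A. Carpentier and N. Verzelen (2025). Statistical and computational challenges in ranking. arXiv:2512.21111.
- P. Chen, C. Gao and A. Y. Zhang (2022). Optimal full ranking from pairwise comparisons. *Ann. Statist.* arXiv:2101.08421.
- X. Chen, S. Gopi, J. Mao and J. Schneider (2017). Competitive analysis of the top-K ranking problem. *SODA*. arXiv:1605.03933.
- M. Graf, A. Carpentier and N. Verzelen (2024). Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.
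- Y. He (2021). Achievability and impossibility of exact pairwise ranking. arXiv:2111.10021.
- A. Liu and A. Moitra (2020). Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*.
- C. Mao, A. Pananjady and M. J. Wainwright (2020). Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.* arXiv:1806.09544.
- C. Mao, J. Weed and P. Rigollet (2018). Minimax rates and efficient algorithms for noisy sorting. *ALT*. arXiv:1710.10388.
- E. Pilliat, A. Carpentier and N. Verzelen (2023). Optimal permutation estimation in crowd-sourcing problems. *Ann. Statist.* arXiv:2211.04092.
- E. Pilliat, A. Carpentier and N. Verzelen (2024). Optimal rates for ranking a permuted isotonic matrix in polynomial time. *SODA*. arXiv:2310.01133.
- N. B. Shah, S. Balakrishnan, A. Guntuboyina and M. J. Wainwright (2017). Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Trans. Inf. Theory*. arXiv:1510.05610.
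- N. B. Shah and M. J. Wainwright (2018). Simple, robust and optimal ranking from pairwise comparisons. *JMLR*. arXiv:1512.08949.

## Appendix A: Proof of Lemma 7

**Choice of time.** Divide the stages into $L$ phases, each made of $40L$ double stages. Since $\beta_0\le n$ and $\beta_T\ge1$, there is a phase in which the number of covered ranks falls by a factor of at most two. Let $\beta'$ be its value at the end of that phase.

Call a rank $i$ *unstable* at an even time $t$ if $u_{t-2}(i)>2u_t(i)$. During the phase, only the at most $2\beta'$ initially covered ranks can be unstable, and each is unstable at most $L$ times. So some double stage of the phase, ending at a time $t$, has at most $\beta'/20$ unstable ranks. With $\beta=\beta_t\ge\beta'$, we have $\beta_{t-1}\le2\beta$.

**Choice of windows.** Call a window at time $t$ *dominant* if it meets no window more than twice its size. Starting from any window, move repeatedly to an intersecting window of more than twice the size. This ends at a dominant window $W$, and the earlier windows have total size less than $|W|$. Thus every covered rank is within distance $|W|$ of some dominant $W$.

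Choose disjoint dominant windows greedily, in order of decreasing size. Every dominant window meets a chosen one that is at least as large. So every covered rank is within distance $2|W|$ of a chosen $W$, and the chosen windows have total size at least $\beta/5$.

**Trimming.** For a chosen $W$, let $I=\{i\in W:u_{t-2}(i)\le4|W|\}$. An interval longer than $W$ can meet $W$ only in an initial or final segment, so $I$ is an interval.

By dominance, $u_t\le2|W|$ on $W$. Hence every rank in $W\setminus I$ is unstable. The chosen windows with $|I|\le|W|/2$ therefore have total size at most $\beta/10$.

Let $\mathcal I$ consist of the intervals $I$ from the other chosen windows. Each has $|I|>|W|/2\ge1$, and their total size is at least $\beta/20$. On each of them, $u_{t-2}\le4|W|\le8|I|$. ∎

## Appendix B: Proof of Lemma 8

Fix $h\in\mathcal H$, so that $h\le4\tau\le1$. Fix a power of two $\kappa$, and keep only the intervals $I\in\mathcal I$ with $\kappa/2<|I|\le\kappa$. Let $S$ be the set of their central gaps. There are at most $L$ relevant values of $\kappa$, so it suffices to prove
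$$\sum_{i\in S}V_i(h)\lesssim\beta\phi(h).$$
Put $\ell_1=\lfloor256\tau^2/h^2\rfloor+1\asymp\tau^2/h^2$. The vectors $D^c$ are those of Lemma 6 for the time $t$ of Lemma 7.

### B.1 Uncertainty of the opponents

Let $r\ge8\kappa$ be an integer, so that $u_{t-2}(i)\le r$ for all $i\in S$. For an opponent $c$, let $P_c$ be the set of parties whose position in $\sigma_{t-2}$ is within $3r$ of some $i\in S$ with $g_{i,c}\ge h$. We claim that
$$\sum_cD^c(P_c)\lesssim\beta\tau\sqrt{\frac{r+\tau^2/h^2}h}. \tag{5}$$

Let $\ell=\max\{r,\ell_1\}$ and $Q=Q_{t-1}(\{c\},\{c\},\ell,h)$. This set is built from the positions in $\sigma_{t-2}$. Take $i\in S$ with $g_{i,c}\ge h$, and a position $x$ with $|x-i|\le3r$. By Lemma 5(2), the runs defining $U^+(x)$ contain only ranks larger than $i$, and those defining $U^-(x)$ only ranks smaller than $i$. Hence
$$U^+(x)-U^-(x)\ge M_{c,i+1}-M_{c,i}-h/8=g_{i,c}-h/8\ge h/2.$$
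Thus $P_c\subseteq Q$.

Lemma 6(1), with $e=0$, gives $|Q|\le170\ell/h$. Lemma 5(1) at time $t-1$, applied to $[c^-,c]$ and $[c,c^+]$, gives $D^c(Q)\le8\tau\sqrt{|Q|}$. Finally, $D^c=0$ for all but at most $\beta_{t-1}\le2\beta$ opponents. This proves (5).

### B.2 First bound

Take $r=8\kappa$ in (5). For $I=[a,b]$, let $O_I$ be the set of opponents $c$ with $g_{i,c}\ge h$ for some central gap $i$ of $I$. For $0\le j<\nu_I$, put
$$e=M_{a+j}-M_{b-j},\qquad Q=Q_t(\{a+j\},\{b-j\},\ell_1,h).$$
The vector $e$ dominates the sum of the central gaps of $I$.

By Lemma 5(1), every run $J$ of length $\ell_1$ in $\sigma_{t-1}$ has $e(J)\le4\tau\sqrt{\ell_1}<\ell_1h/4$. So Lemma 6(1) gives $|Q|\le170\ell_1/h$, and Lemma 5(1) then gives $e(Q)\lesssim\tau^2h^{-3/2}$. Applying Lemma 6(2) to the opponents in $O_I\setminus Q$, we obtain
$$\sum_{i\in S\cap I}V_i(h)\le e(O_I)\lesssim\tau^2h^{-3/2}+\sum_{c\in O_I}\big(D^c_{a+j}+D^c_{b-j}\big).$$

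Now average over $j$. The ranks $a+j$ and $b-j$ are all distinct, and $\nu_I\ge\kappa/8$. So the last sum may be replaced by $\frac8\kappa\sum_{c\in O_I}D^c(I)$.

By Lemma 5(2), each party in $I$ has position within $r$ of its rank in $\sigma_{t-2}$. Hence $I\subseteq P_c$ whenever $c\in O_I$. There are at most $\beta$ intervals, and they are disjoint. Summing over them and using (5),
$$\sum_{i\in S}V_i(h)\lesssim\beta\tau^2h^{-3/2}+\frac{\beta\tau}\kappa\sqrt{\frac{\kappa+\tau^2/h^2}h}\lesssim\beta\tau^2h^{-3/2}. \tag{6}$$

### B.3 Second bound

Let $r_0=(\tau/h)\sqrt{\beta/n}$. It remains to show that
$$\sum_{i\in S}V_i(h)\lesssim\beta\tau^{3/2}(n/\beta)^{1/4}h^{-1}=\tau\sqrt{\beta r_0n/h}. \tag{7}$$
If $r_0\le1$, this follows from (6). Assume $r_0>1$, and set
$$r=8\kappa\lceil r_0\rceil,\qquad \ell=\lceil256\tau^2/(rh^2)\rceil.$$
Since $\tau^2/h^2=r_0^2n/\beta$, we have $\ell\lesssim r_0n/\beta$.

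Let $S_j=S\cap((j-1)r,jr]$, and consider only the indices $j$ with $S_j\ne\emptyset$. Let $A_j$ and $B_j$ be the runs of $\sigma_{t-2}$ at the positions $((j-3)r,(j-2)r]$ and $((j+1)r,(j+2)r]$. For at most five indices, these positions do not fit in $[n]$, and there we put $Q_j=[n]$. For the others, put $Q_j=Q_t(A_j,B_j,\ell,h)$ and let $e^j$ be the vector of Lemma 6.

By Lemma 5(2), for every $i\in S_j$ the ranks in $A_j$ are smaller than $i$ and the ranks in $B_j$ are larger. Hence
$$e^j\ge\sum_{i\in S_j}g_i. \tag{8}$$

**Size of the sets.** Enumerate the indices as $j_1<j_2<\cdots$, and pick $i_q\in S_{j_q}$. Extend the sequence $(i_q)$ by $1$ on the left and by $n$ on the right. By Lemma 5(2), all ranks in $A_{j_q}\cup B_{j_q}$ lie in $[i_{q-4},i_{q+4}]$. So $e^{j_q}\le M_{i_{q-4}}-M_{i_{q+4}}$, and (1) gives $\sum_j\|e^j\|_1\le8n$.

Each party lies in at most $\ell$ runs of length $\ell$. So at most $4\|e^j\|_1/h$ runs have $e^j(J)\ge\ell h/4$. By Lemma 6(1), and including the boundary indices,
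$$|Q_j|\le170\ell/h+\xi_j,\qquad\text{where }\ \xi_j\ge0\ \text{ and }\ \sum_j\xi_j\lesssim n/h.$$

**Selected opponents.** Let $n_j$ be the number of intervals with a central gap in $S_j$. The intervals are disjoint and have size above $\kappa/2$, so $n_j\le2r/\kappa+2\lesssim r_0$. Also $\sum_jn_j\le|S|\le\beta$. Apply Lemma 5(1) once for each interval, and then the Cauchy–Schwarz inequality:
$$\sum_j\sum_{i\in S_j}g_i(Q_j)\le4\tau\sum_jn_j\sqrt{|Q_j|}\le4\tau\Big(\beta\sum_jn_j|Q_j|\Big)^{1/2}\lesssim\tau\sqrt{\frac{\beta(\beta\ell+r_0n)}h}\lesssim\tau\sqrt{\frac{\beta r_0n}h}.$$

**Missed opponents.** Let $O_j$ be the set of $c\notin Q_j$ with $g_{i,c}\ge h$ for some $i\in S_j$. It is empty for the boundary indices. If $c\in O_j$, then $A_j\cup B_j\subseteq P_c$. Each party belongs to at most one $A_j$ and at most one $B_j$. By (8), Lemma 6(2) and (5),
$$\sum_j\sum_{i\in S_j}g_i(O_j)\le\frac6r\sum_cD^c(P_c)\lesssim\beta\tau\sqrt{\frac1h\Big(\frac1r+\frac{\tau^2}{h^2r^2}\Big)}\lesssim\tau\sqrt{\frac{\beta n}h}.$$
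The last step uses $\tau^2/(h^2r^2)\le n/\beta$.

For $i\in S_j$ we have $V_i(h)\le g_i(Q_j)+g_i(O_j)$. Since $r_0>1$, the last two displays prove (7). Together, (6) and (7) prove the lemma. ∎
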